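\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{framed}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{observation}{{\bf Observation}}

\begin{document}

\title{A Short Proof of the Inter-Scheduling Delay Bound for Sliced Multi-Hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main delay guarantee of Jones and Modiano for wireless networks with per-flow first-come-first-served slices and cyclic link schedules. It states that if a flow has constant rate $\lambda$, and each link $e$ on its route has maximum inter-scheduling time $k_e$ and slice width at least $\lambda k_e$, then the worst-case delay lies between the hop count and $\sum_e k_e$. We give a short, self-contained proof that examines one packet per link. The first packet to leave a link at the maximum age must have been sent at its first opportunity, so each link adds at most $k_e$ to the worst case. The proof uses no delay deficits, service curves, or induction over time. Under the same assumptions, it also lowers the upper bound by one slot per relay whenever consecutive links of the route are never active together.
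\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless network that carries real-time traffic must know, before it admits a flow, that every packet will arrive on time. Interference makes this hard to certify. Links take turns on the channel, so traffic that is smooth at the source reaches the relays in bursts, and a relay may need several activations to clear one burst. A useful guarantee has to account for this queueing while remaining simple enough to serve as a constraint in schedule design.

End-to-end bounds for queues in tandem have a long history in wired networks. The standard tools are network calculus~\cite{cruz,leboudecthiran} and the related guaranteed-rate and latency-rate server models~\cite{goyal,stiliadis}. One first derives a service guarantee for each hop, then composes these guarantees along the route, and finally converts the composite into a delay. In the wireless setting, Djukic and Valaee~\cite{djukic} studied frame-based schedules, in which delay is governed by the order of transmissions within the frame.

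Our starting point is the work of Jones and Modiano~\cite{jm24,jm26}, who replace the common frame by a maximum inter-scheduling time $k_e$ for each link $e$. Their main theorem~\cite[Theorem~5]{jm26} says that a flow of rate $\lambda$, with slices of width at least $\lambda k_e$, has delay at most the sum of $k_e$ over its route. This result connects deadlines to pinwheel scheduling~\cite{holte}, and it underlies the algorithms of~\cite{jm26} and~\cite{jmbackhaul}. The proof in~\cite{jm26} assigns every packet a \textit{delay deficit} and equips every queue with a counter of the packets whose deficit is positive. It bounds the growth of the counter, and then shows that each activation clears it, by an induction over activations nested within an induction over the route. The theorem can also be derived through the three steps of network calculus above, with rate-latency service curves. Both approaches control the traffic at every point in time.

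Here we look only at the packet that sets the worst case. We keep from~\cite{jm26} the hop-by-hop accounting and the fact that a slice holds $k_e$ slots' worth of arrivals, and replace the rest by one extremal choice. The phenomenon we exploit has a precedent in the ``shaping for free'' property of network calculus: restoring a flow's input envelope after a first-come-first-served system may hold up individual packets, but does not increase the worst-case delay~\cite{leboudecthiran,leboudec18}. Our lemma is an analogous statement about the width of a slice. It is proved directly, and no result from the literature is used. The paper makes the following contributions.

\begin{itemize}
    \item In Section~\ref{sec:bound}, we show that the first packet to leave link $e$ at the maximum age is never passed over by that link, provided the slice width is at least $\lambda k_e$. The full theorem of Jones and Modiano follows by summing over the route.
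    \item In Section~\ref{sec:extensions}, we draw two further conclusions from the same argument. The order-dependent delay bound that~\cite{jm26} proves in the limit $\lambda \to 0$ holds whenever all slices have width at least $\lambda k_e$. Also, the bound $\sum_e k_e$ extends to non-cyclic schedules and variable arrivals, as long as, for each link $e$, every window of $k_e$ slots contains an activation of $e$ and at most one slice width of new traffic.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{System Model}

We use the model of~\cite{jm26}. Every flow has a fixed route, and has its own slice and queue on each link of that route. Once the schedule and slice widths are given, flows do not affect each other. We therefore fix one flow and number its links $1,\dots,n$ from source to destination.

Slot $t$ is the time interval $[t,t+1)$. The network starts empty, and $\lambda > 0$ units of fluid traffic \textit{enter} the queue of link $1$ at each time $0,1,\dots,T$, where the horizon $T$ is finite but arbitrary. Let $w_j > 0$ be the slice width on link $j$, and let $Q_j(t)$ be the size of its queue at time $t$, including traffic that has just arrived. If link $j$ is activated in slot $t$, it sends the first $\min\{w_j, Q_j(t)\}$ units in its queue. This traffic \textit{completes hop $j$} at time $t+1$, when it joins the next queue or, if $j=n$, is delivered. Service is first-come-first-served, so traffic keeps its order of entry along the whole route.

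\subsection{Policy Structure}

Let $\pi$ be a cyclic policy, i.e., a periodic sequence of link activations, in which every link of the route appears. Interference only limits which policies are available, so our results apply under any interference model. The \textit{maximum inter-scheduling time} $k_j$ is the largest difference between the slots of two consecutive activations of link $j$. By periodicity, every window of $k_j$ consecutive slots, including the one that starts at time $0$, contains an activation of link $j$.

Traffic is finite and every link keeps being activated, so the network eventually drains. We can thus divide the fluid into finitely many pieces of positive size, each of which enters at a single time and crosses each link in a single slot. We call these pieces \textit{packets}. A packet that enters at time $s$ has \textit{age} $t-s$ at time $t$. Let $d_j$ be the largest age at which any packet completes hop $j$, and let $d_0 = 0$. The worst-case delay of the flow is then $\tau^*(\pi,\lambda) = d_n$.

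A two-hop example shows what a proof has to overcome. Take $\lambda = 1$, $T = 5$, and two non-interfering links. Link $1$ is activated in slots $1,3,5,\dots$ and link $2$ in slots $1,4,7,\dots$, with $w_1 = k_1 = 2$ and $w_2 = k_2 = 3$. The six packets move as follows.
\begin{center}
\begin{tabular}{l|cccccc}
Enters at time & 0 & 1 & 2 & 3 & 4 & 5 \\ \hline
Completes hop 1 at time & 2 & 2 & 4 & 4 & 6 & 6 \\
Completes hop 2 at time & 5 & 5 & 5 & 8 & 8 & 8 \\ \hline
Slots spent at link 2 & 3 & 3 & 1 & 4 & 2 & 2 \\
End-to-end delay & 5 & 4 & 3 & 5 & 4 & 3
\end{tabular}
\end{center}
The packet that enters at time $3$ is passed over in slot $4$, and it spends $4 > k_2$ slots at link $2$.

\begin{framed}
\begin{observation}
Even when $w_j \geq \lambda k_j$ on every link, a packet with worst-case delay can spend more than $k_j$ slots at link $j$.
\end{observation}
\end{framed}

However, this packet only ties a record. The packet that enters at time $0$ had the same delay earlier, and it was not passed over. We show next that this is always the case.

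\section{End-to-End Delay}\label{sec:bound}

\begin{framed}
\begin{lemma}\label{lem:first}
Suppose $w_j \geq \lambda k_j$, and let $p$ be the first packet to complete hop $j$ at age $d_j$. Then $p$ is sent by the first activation of link $j$ that finds it in the queue.
\end{lemma}
\end{framed}

\begin{proof}
Let $p$ enter at time $s$ and cross link $j$ in slot $t$. If the claim fails, then the previous activation of link $j$, in a slot $u$ with $t - k_j \leq u < t$, found $p$ in the queue and sent $w_j$ units ahead of it. Together with $p$, these make up more than $\lambda k_j$ units, all of which entered by time $s$. At most $\lambda k_j$ units enter at times $s-k_j+1,\dots,s$, so some packet sent in slot $u$ entered by time $s - k_j$. That packet completed hop $j$ before $p$, at an age of at least
\begin{equation}
    (u+1) - (s-k_j) \geq t+1-s = d_j,
\end{equation}
contrary to the choice of $p$.
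\end{proof}

The theorem of Jones and Modiano is now immediate.

\begin{framed}
\begin{theorem}[{\cite[Theorem~5]{jm26}}]\label{th:main}
Let $\pi$ be a cyclic policy with maximum inter-scheduling times $k_1,\dots,k_n$ on the route of a flow of rate $\lambda$. If $w_j \geq \lambda k_j$ for every $j$, then
\begin{equation}\label{eq:main}
    n \leq \tau^*(\pi,\lambda) \leq \sum_{j=1}^{n} k_j.
\end{equation}
\end{theorem}
\end{framed}

\begin{proof}
Each hop takes at least one slot, so $d_n \geq n$. The packet in Lemma~\ref{lem:first} reaches link $j$ at an age of at most $d_{j-1}$. It is sent at its first opportunity, and so completes hop $j$ at most $k_j$ slots later. Hence
\begin{equation}
    d_j \leq d_{j-1} + k_j,
\end{equation}
and summing over $j$ gives the upper bound.
\end{proof}

Nothing here depends on the horizon $T$, the period of $\pi$, or the integrality of rates and widths. The initial transient needs no separate treatment, since $d_j$ is a maximum over all packets.

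\section{Extensions}\label{sec:extensions}

The proof of Theorem~\ref{th:main} is complete. In this section we record what else it gives.

\subsection{Schedule Order}

Lemma~\ref{lem:first} identifies the slot in which the critical packet is sent, which lets us take the order of activations into account. For $j \geq 2$, let $\overline{k}_{j-1,j}$ be the largest number of slots from an activation of link $j-1$ to the first strictly later activation of link $j$. Note that $\overline{k}_{j-1,j} \leq k_j$.

\begin{framed}
\begin{corollary}\label{cor:order}
Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{eq:order}
    \tau^*(\pi,\lambda) \leq k_1 + \sum_{j=2}^{n} \overline{k}_{j-1,j}.
\end{equation}
If, in addition, consecutive links of the route are never activated in the same slot, then
\begin{equation}\label{eq:halfduplex}
    \tau^*(\pi,\lambda) \leq \sum_{j=1}^{n} k_j - (n-1).
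\end{equation}
\end{corollary}
\end{framed}

\begin{proof}
We have seen that $d_1 \leq k_1$. For $j \geq 2$, the packet in Lemma~\ref{lem:first} crosses link $j-1$ in some slot, and crosses link $j$ at the first strictly later activation of that link. Thus $d_j \leq d_{j-1} + \overline{k}_{j-1,j}$, which sums to~\eqref{eq:order}.

Under the additional assumption, if link $j-1$ is active in slot $u$, then link $j$ is not. The window $u,\dots,u+k_j-1$ contains an activation of link $j$, which must therefore come after $u$. So $\overline{k}_{j-1,j} \leq k_j - 1$, and~\eqref{eq:halfduplex} follows.
\end{proof}

The right side of~\eqref{eq:order} appears in~\cite[Lemma~1]{jm26} as a bound for vanishing arrival rates, where every activation empties its queue. Corollary~\ref{cor:order} shows that it remains valid for all $\lambda \leq \min_j w_j/k_j$. For instance, the policy $\pi_1$ in the two-hop example of~\cite{jm26} activates each link of flow $f_2$ once every six slots, three slots apart. Here~\eqref{eq:main} gives $12$, which exceeds the flow's deadline of $10$, while~\eqref{eq:order} gives the true value of $9$.

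The bound~\eqref{eq:halfduplex} applies whenever relays cannot send and receive at once, as under primary interference. Appendix~\ref{app:tight} gives schedules that attain it, as well as schedules that attain the upper bound in~\eqref{eq:main}.

\subsection{General Schedules and Arrivals}

Periodicity and the constant rate entered the proof only through what happens in a window of $k_j$ slots, so both can be relaxed.

\begin{framed}
\begin{corollary}\label{cor:general}
Fix a schedule, not necessarily cyclic, and let varying amounts of traffic enter at integer times over a finite or infinite horizon. Suppose there are positive integers $k_1,\dots,k_n$ such that, for each $j$ and in every window of $k_j$ consecutive slots, link $j$ is activated at least once and at most $w_j$ units enter at the source. Then all traffic is delivered within $\sum_j k_j$ slots of entering.
\end{corollary}
\end{framed}

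\begin{proof}
The details are in Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the delay bound of Jones and Modiano. When a slice can carry $k_j$ slots' worth of arrivals, the first packet to leave link $j$ at the maximum age waits only for the next activation, and the bound follows by adding these waits. The same observation gives a bound that depends on the order of activations along the route. A natural next step is to build this order-dependent bound into pinwheel-based scheduling algorithms.

\appendix

\subsection{Tightness of the Bounds}\label{app:tight}

The packet at the very front of the flow enters at time $0$ and has nothing ahead of it, so each link sends it at the first opportunity.

Given any positive integers $k_1,\dots,k_n$, let $L_j = k_1 + \dots + k_j$ and $L_0 = 0$. In a network without interference, activate link $j$ exactly in the slots congruent to $L_j - 1$ modulo $k_j$. If the front packet reaches link $j$ at time $L_{j-1}$, the next activation is in slot $L_j - 1$, and the packet completes hop $j$ at time $L_j$. Its delay is therefore $L_n$, the upper bound in~\eqref{eq:main}.

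Now let every $k_j$ equal some $k \geq 2$, and activate link $j$ exactly in the slots congruent to $-j$ modulo $k$. Consecutive links are never active together. The front packet takes $k$ slots for the first hop and $k-1$ slots for each later hop, so its delay is $nk - (n-1)$, which matches~\eqref{eq:halfduplex}.

\subsection{Proof of Corollary~\ref{cor:general}}\label{app:general}

Under first-come-first-served service and a fixed schedule, the motion of any traffic is unaffected by traffic that enters after it. To bound the delay of traffic that enters at time $T$, we may therefore delete all later arrivals. The network then drains, and packets and the ages $d_j$ are defined as before.

Consecutive activations of link $j$ are still at most $k_j$ slots apart. In the proof of Lemma~\ref{lem:first}, the packet $p$ and the traffic sent in slot $u$ make up more than $w_j$ units, while by assumption at most $w_j$ units enter at times $s-k_j+1,\dots,s$. So that proof holds with $w_j$ in place of $\lambda k_j$, and the proof of Theorem~\ref{th:main} then applies unchanged.

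\end{document}
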